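# On the necessity of bilinear coupling in Tikhonov regularized inertial primal-dual dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tikhonov regularized inertial primal-dual system of Sun, He and Long makes sense for any smooth saddle function $f(x)+\Psi(x,y)-g(y)$, although its analysis assumes a bilinear coupling $\Psi$. We ask which convex-concave couplings make it converge to the saddle point for all strongly convex $f$ and $g$. If the mixed Hessian of $\Psi$ has rank at least two somewhere, or if both variables are scalar, we prove that these are exactly the bilinear couplings, up to separable terms. In the first case, every other coupling admits a trajectory that approaches a closed curve. In the second case, every other coupling admits quadratic $f$ and $g$ for which a trajectory converges to a point that is not a saddle point. The results hold for all values of the damping and regularization parameters. We also give an explicit example in which an open set of trajectories is unbounded.

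## 1 Introduction

Inertial dynamical systems are a standard tool in the design of fast methods for min-max problems. This paper concerns the convex-concave saddle point problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y):=f(x)+\Psi(x,y)-g(y).\tag{1}$$

For $\Psi(x,y)=\langle Kx,y\rangle$, He, Hu and Fang [1] study second-order dynamics in which each player evaluates its gradient at an extrapolated position of the opponent. Sun, He and Long [2] combine this device with slow damping and Tikhonov regularization:
$$\begin{cases}\ddot x+\frac{\alpha}{t^q}\dot x+\beta(t)\Big(\nabla_x\mathcal L\big(x,\,y+\frac{t^q}{\alpha-1}\dot y\big)+\frac c{t^p}x\Big)=0,\\[3pt] \ddot y+\frac{\alpha}{t^q}\dot y-\beta(t)\Big(\nabla_y\mathcal L\big(x+\frac{t^q}{\alpha-1}\dot x,\,y\big)-\frac c{t^p}y\Big)=0.\end{cases}\tag{2}$$
Under conditions on $\beta$, they bound the primal-dual gap by $O(1/(t^{2q}\beta(t)))$ and the velocity by $O(t^{-q})$, and they study selection of the minimal norm solution. More recently, He and Fang [3] prove trajectory convergence for the unregularized system with damping $\alpha/t$. Zhang and Zhang [4] prove convergence of the whole trajectory to the minimal norm saddle point for more general coefficients. All of these results assume a bilinear coupling.

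Results for nonlinear couplings use different systems. Boţ, Hulett and Nguyen [5] and Li and Xiao [6] differentiate the full operator $\mathcal F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ along the trajectory $z=(x,y)$. For instance, the system in [6] is
$$\ddot z+\frac\alpha t\dot z+\mathcal F(z)+\delta_0t\,\frac{d}{dt}\mathcal F(z)+\frac c{t^2}z=0 .$$
For nonlinear constraints, He [7] notes that the usual argument does not carry over, and extrapolates the constraint values instead of the primal variable.

To our knowledge, it has not been asked which couplings system (2) itself can handle. Quadratic examples and linearization give no information, because a quadratic saddle function always has a bilinear coupling. We study the question for strongly convex $f$ and $g$, where even the flow $\dot z=-\mathcal F(z)$ converges exponentially. Our contributions are the following.

**(a)** Suppose that $n=m=1$, or that the mixed Hessian of $\Psi$ has rank at least two at some point. Then all trajectories of (2) converge to the saddle point, for all smooth strongly convex $f$ and $g$, if and only if $\Psi$ is bilinear up to separable terms (Corollary 4.1).

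**(b)** Under the rank condition, every other coupling admits $f$, $g$ and a trajectory that approaches a closed curve avoiding the saddle point (Theorem 3.1).

**(c)** If $n=m=1$, every other coupling admits quadratic $f$, $g$ and a trajectory that converges, with velocity $O(t^{-q})$, to a point that is not a saddle point (Theorem 4.1).

For (b), we prescribe a trajectory and then fit convex functions to it. This strategy is familiar from counterexamples in convex minimization [8, 9]. Here the coupling is given in advance, and the time-dependent terms must be absorbed into functions that do not depend on time. For (c), we use classical averaging [10] and Ważewski's shooting argument [11].

Section 2 fixes the setting and treats bilinear couplings. Sections 3 and 4 prove (b) and (c), from which (a) follows. Section 5 gives an explicit example.

## 2 Preliminaries

We make two standing assumptions.

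**(H1)** $\Psi$ is $C^\infty$, convex in $x$ and concave in $y$, and $\nabla\Psi$ is Lipschitz continuous.

**(H2)** $\alpha>1$, $0<q<1$, $p>0$, $c\ge0$ and $t_0>0$. The function $\beta:[t_0,\infty)\to(0,\infty)$ is nondecreasing and $C^\infty$, and $t^j(1/\beta)^{(j)}(t)$ is bounded for each $j\ge0$.

For example, (H2) allows $\beta(t)=t^a$ and $\beta(t)=\exp(t^a)$ for every $a\ge0$.

Let $K(z)\in\mathbb R^{m\times n}$ be the mixed Hessian of $\Psi$. We call $\Psi$ *bilinear* if $K$ is constant, that is, if $\Psi(x,y)=f_1(x)+\langle Kx,y\rangle-g_1(y)$. We call $(f,g)$ *admissible* if $f$ and $g$ are strongly convex $C^2$ functions with bounded Hessians.

For an admissible pair, $\mathcal F$ is Lipschitz and strongly monotone. Hence (1) has a unique saddle point $z^*$. The gap $\mathcal L(x,y^*)-\mathcal L(x^*,y)$ is at least a positive multiple of $\|z-z^*\|^2$. A position and a velocity prescribed at any time determine a unique solution of (2) on all of $[t_0,\infty)$.

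Set
$$s=\frac{\alpha-1}{1-q}\,t^{1-q},\qquad \mu=\frac{(\alpha-1)^2}{t^{2q}\beta(t)},\qquad \kappa=\frac{1-qt^{q-1}}{\alpha-1},\qquad \epsilon=\frac c{t^p},$$
and let a prime denote $d/ds$. Then $z'=\frac{t^q}{\alpha-1}\dot z$, and (2) becomes
$$\mu\big(z''+(1+\kappa)z'\big)+\epsilon z+(\nabla f(x),\nabla g(y))+\mathcal B(z,z')=0,\tag{3}$$
where
$$\mathcal B(z,z')=\big(\nabla_x\Psi(x,y+y'),\,-\nabla_y\Psi(x+x',y)\big).$$
With $\gamma=\min\{2q,p\}/(1-q)$ and $\kappa_0=1/(\alpha-1)$, assumption (H2) gives, for all $j\ge 0$,
$$|(s\partial_s)^j\mu|+|(s\partial_s)^j\epsilon|\le C_js^{-\gamma},\qquad |(s\partial_s)^j\kappa|\le C_j,\qquad \kappa\to\kappa_0>0.\tag{4}$$

The bilinear case follows from a rescaled form of the energy used in [1, 2].

**Proposition 2.1.** *If $\Psi$ is bilinear and $(f,g)$ is admissible, then every solution of (2) converges to $z^*$.*

*Proof.* Put $F(z)=(f+f_1)(x)+(g+g_1)(y)$, $\zeta=z-z^*$ and $Jz=(K^\top y,-Kx)$. Then (3) reads
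$$\mu(\zeta+z')'=-\mu\kappa z'-\epsilon z-(\nabla F(z)-\nabla F(z^*))-J(\zeta+z').$$
Define
$$\mathcal E=F(z)-F(z^*)-\langle\nabla F(z^*),\zeta\rangle+\tfrac\epsilon2\|z\|^2+\tfrac\mu2\big(\|\zeta+z'\|^2+\kappa\|\zeta\|^2\big).$$
The operator $J$ is skew-symmetric, and $\mu',\epsilon'\le0$. Hence, for large $s$,
$$\mathcal E'\le-\langle\nabla F(z)-\nabla F(z^*),\zeta\rangle-\epsilon\langle z,\zeta\rangle-\mu\kappa\|z'\|^2+\tfrac12\mu\kappa'\|\zeta\|^2 .$$
We have $-\langle z,\zeta\rangle\le\|z^*\|^2/4$, $\mu\kappa'\to0$ and $\mathcal E\le C(\|\zeta\|^2+\mu\|z'\|^2+\epsilon)$. Strong convexity therefore gives $\mathcal E'\le-C_1\mathcal E+C_2\epsilon$ for large $s$, with $C_1>0$. Thus $\mathcal E\to0$ and $\zeta\to0$. ∎

## 3 Convergence of a trajectory to a closed curve

In this section, $\Psi$ is not bilinear and $\operatorname{rank}K\ge2$ at some point.

Along any curve, equation (3) dictates the values of $\nabla f$ and $\nabla g$. We will build a spiral on which these values are gradients of strongly convex functions. Lemma 3.2 makes their circulations vanish on the limit curve. Lemma 3.3 makes their curls vanish to high order on an adjacent annulus.

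We first choose two planes in which the motion takes place. Let $a^\perp$ be the rotation of $a\in\mathbb R^2$ by $\pi/2$. Given $\bar z=(\bar x,\bar y)$ and linear maps $A_1:\mathbb R^2\to\mathbb R^n$, $A_2:\mathbb R^2\to\mathbb R^m$, put $\psi(\xi,\eta)=\Psi(\bar x+A_1\xi,\bar y+A_2\eta)$. Define the cubic form $Q=Q_1-Q_2$ by
$$Q_1(a,b)=\tfrac12\psi_{\xi\xi\eta}(0)[a,a,b],\qquad Q_2(a,b)=\tfrac12\psi_{\xi\eta\eta}(0)[a,b,b].$$

**Lemma 3.1.** *One can choose $\bar z,A_1,A_2$ so that $A_2^\top K(\bar z)A_1=\mathrm{Id}$ and one of the following holds:*

*(i) $Q(a,a^\perp)\not\equiv0$;*

*(ii) $Q(a,b)=\langle a,b\rangle\, l(a,b)$, where $l$ is linear and $l(a,a^\perp)\not\equiv0$.*

*Proof.* There is a point $\bar z$ at which $\operatorname{rank}K\ge2$ and the derivative of $K$ is nonzero. Otherwise some nonempty level set of $K$ would be both open and closed, and $K$ would be constant.

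At $\bar z$, each of the polynomial conditions $\det(A_2^\top KA_1)\ne0$ and $Q\neq0$ holds on an open dense set of pairs $(A_1,A_2)$. Choose a pair satisfying both, and replace $A_1$ by $A_1(A_2^\top KA_1)^{-1}$.

Passing to $(\lambda A_1,\lambda^{-1}A_2)$ preserves the normalization and changes $Q$ to $\lambda Q_1-\lambda^{-1}Q_2$. If some $Q_i(a,a^\perp)\not\equiv0$, then (i) holds for all but at most one $\lambda>0$.

Otherwise, write $Q_1(a,b)=\langle B(a),b\rangle$ with $B$ quadratic. Then $a_1B_2(a)=a_2B_1(a)$, so $B(a)=l_1(a)a$ with $l_1$ linear. Likewise $Q_2(a,b)=l_2(b)\langle a,b\rangle$. Since $l_1$ and $l_2$ are not both zero, (ii) holds for all but at most one $\lambda>0$. ∎

Fix such a choice and let $A=\operatorname{diag}(A_1,A_2)$. For $Z=(Z_1,Z_2)$ and $P=(P_1,P_2)$ in $\mathbb R^2\times\mathbb R^2$, and a small parameter $\rho$, set
$$G(Z,P)=-\rho^{-1}A^\top\big(\mathcal B(\bar z+\rho^3AZ,\ \rho AP)-\mathcal B(\bar z,0)\big).$$
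By Taylor's formula, $G$ and $\rho^{-1}\langle G,P\rangle$ extend smoothly to $\rho=0$, where
$$G=(-P_2,P_1),\qquad \rho^{-1}\langle G,P\rangle=Q(P).\tag{5}$$

Let $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\partial=\partial_\theta$. For a loop $Z:\mathbb T\to\mathbb R^4$, write $G[Z]=G(Z,\partial Z)$ and
$$\mathcal J_1[Z]=\int_{\mathbb T}\langle G_1[Z],\partial Z_1\rangle,\qquad \mathcal J_2[Z]=\int_{\mathbb T}\rho^{-1}\langle G[Z],\partial Z\rangle .$$
With $d$ denoting the derivative with respect to the loop, define
$$\mathcal T_i[Z]W=\langle dG_i[Z]W,\partial Z_i\rangle-\langle\partial G_i[Z],W_i\rangle,\qquad i=1,2 .$$
Integration by parts gives
$$d\mathcal J_1[Z]W=\int_{\mathbb T}\mathcal T_1[Z]W,\qquad \rho\,d\mathcal J_2[Z]W=\int_{\mathbb T}\big(\mathcal T_1[Z]W+\mathcal T_2[Z]W\big).\tag{6}$$
Finally, let $e=(\cos\theta,\sin\theta)$ and $Z^\circ=(e,e^\perp)$.

**Lemma 3.2.** *For every small $\rho>0$, there are smooth loops $U,V$ such that:*

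*(a) $\int_{\mathbb T}\langle G_i[U],\partial U_i\rangle=0$ and $\mathcal T_i[U]V=0$ for $i=1,2$;*

*(b) $\mathcal T[U]$ has a linear right inverse $\mathcal R$ that is bounded in the $C^j$ norm for each $j\ge2$;*

*(c) as $\rho\to0$, $U\to Z^\circ$ in every $C^j$ and $V\to Z^\circ$ in $C^3$.*

*Proof.* First take $\rho=0$ and $Z=Z^\circ$. Then $G[Z^\circ]=Z^\circ$, so $\mathcal J_1=0$. Also $\mathcal J_2=0$, since $Q$ is odd. For $W=(a_1e+b_1e^\perp,\ a_2e^\perp-b_2e)$ with scalar functions $a_i,b_i$, formula (5) gives
$$\mathcal TW=(-\partial a_2-b_1+b_2,\ \ -\partial a_1+b_1-b_2).\tag{7}$$
In particular, $W^\flat=(e^\perp,0)$ satisfies $\mathcal TW^\flat=(-1,1)$.

There is also a smooth loop $W^*$ with $\mathcal TW^*=0$ and $d\mathcal J_2W^*\ne0$.

- In case (i) of Lemma 3.1, $h=Q(\partial Z^\circ)$ is nonzero and has mean zero. Take $a_1=a_2=0$ and $b_1=b_2=b$ with $\partial b=h$. Then $W^*=b\,\partial Z^\circ$, and homogeneity gives $d\mathcal J_2W^*=\int(3h\,\partial b+b\,\partial h)=2\int h^2$.
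- In case (ii), $h=l(\partial Z^\circ)$ is nonzero and has mean zero. Take $\partial a_1=h$, $a_2=-a_1$, $b_1=h$ and $b_2=0$. The function $\langle\partial Z_1,\partial Z_2\rangle$ vanishes at $Z^\circ$ and has variation $-h$. Hence $d\mathcal J_2W^*=-\int h^2$.

Consider $U=Z^\circ+\sigma_1W^\flat+\sigma_2W^*$. At $\rho=0$, $\sigma=0$, the Jacobian of $(\mathcal J_1,\mathcal J_2)$ with respect to $\sigma$ is triangular, with diagonal entries $-2\pi$ and $d\mathcal J_2W^*$. The implicit function theorem yields $\sigma(\rho)\to0$ such that $\mathcal J_1[U]=\mathcal J_2[U]=0$. This proves the assertions about $U$ in (a) and (c).

Let $\Pi$ subtract the mean, and let $C^j_0$ be the space of $C^j$ functions with mean zero. Set
$$M_\rho W=\big(\mathcal T_1[U]W,\ \Pi\mathcal T_2[U]W,\ d\mathcal J_2[U]W\big),$$
$$\iota(a_1,a_2,\sigma)=(a_1e,a_2e^\perp)+\sigma_1W^\flat+\sigma_2W^* .$$
By (7), the first two components of $M_0\iota(a_1,a_2,\sigma)$ are $-\partial a_2-\sigma_1$ and $-\partial a_1$. They determine $a_1,a_2,\sigma_1$, and the third component then determines $\sigma_2$. Thus
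$$M_0\iota:\ C^3_0\times C^3_0\times\mathbb R^2\to C^2\times C^2_0\times\mathbb R$$
is an isomorphism. Since $M_\rho\to M_0$ in operator norm, $M_\rho\iota$ has a uniformly bounded inverse for small $\rho$. By (6),
$$\mathcal Rw=\iota(M_\rho\iota)^{-1}\Big(w_1,\ \Pi w_2,\ \rho^{-1}\!\int_{\mathbb T}(w_1+w_2)\Big)$$
is a right inverse of $\mathcal T[U]$.

The equation $\mathcal T[U]\iota(a_1,a_2,\sigma)=w$ is a linear first-order system for $(a_1,a_2)$. Its coefficients are smooth, and by (7) its leading matrix is invertible for small $\rho$. Differentiating this system gives (b).

Finally, put
$$V=Z^\circ-\mathcal R\mathcal T[U]Z^\circ=Z^\circ-\iota(M_\rho\iota)^{-1}M_\rho Z^\circ .$$
Then $V$ is smooth and $\mathcal T[U]V=0$. At $\rho=0$, we have $\mathcal TZ^\circ=0$ by (7), and $d\mathcal J_2Z^\circ=3\mathcal J_2[Z^\circ]=0$. Hence $M_\rho Z^\circ\to0$, and $V\to Z^\circ$ in $C^3$. ∎

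We now include the time-dependent terms. Fix a small $\rho>0$ and integers $\nu\ge2$ and $k$ with $k\min\{1,\gamma\}\ge\nu+1$. On a thin annulus $\mathbb T\times(0,r_0]$, consider the *spiral*
$$\theta=s/\rho^2,\qquad r=(s/\rho^2)^{-1/k}.$$
Along it, $d/ds=\rho^{-2}D$, where $D=\partial-k^{-1}r^{k+1}\partial_r$. We regard $\mu,\kappa,\epsilon$ as functions of $r$ through $s=\rho^2r^{-k}$.

For a map $Z(\theta,r)$ with values in $\mathbb R^4$, put $z=\bar z+\rho^3AZ$ and
$$\mathcal P[Z]=-\mathcal B(z,\rho^{-2}Dz)-\mu\big(\rho^{-4}D^2z+(1+\kappa)\rho^{-2}Dz\big)-\epsilon z .$$
The restriction of $z$ to the spiral solves (3) exactly when $(\nabla f(x),\nabla g(y))=\mathcal P[Z]$ there. The normalized planar part of this field and its curls are
$$\mathcal G[Z]=\rho^{-1}A^\top\big(\mathcal P[Z]+\mathcal B(\bar z,0)\big),\qquad \Omega_i[Z]=\langle\partial_r\mathcal G_i,\partial Z_i\rangle-\langle\partial\mathcal G_i,\partial_rZ_i\rangle .$$

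For $N\ge0$, let $S^N$ be the class of smooth functions $w$ on the annulus with $\partial^i(r\partial_r)^jw=O(r^N)$ for all $i,j$. Orders add under multiplication, $\partial_r$ maps $S^{N+1}$ to $S^N$, and $\int_0^r$ maps $S^N$ to $S^{N+1}$.

Let $\mathcal A^j$ be the class of $w$ with $w,\partial_rw,\dots,\partial_r^jw\in S^0$. It is closed under products and under composition with smooth functions. Its elements extend to $C^{j-1}$ functions on $\mathbb T\times[0,r_0]$. Both $D$ and $\mathcal R$, the latter acting in $\theta$, preserve all these classes.

By (4), $\kappa\in S^0$ and $\mu,\epsilon\in S^{\nu+1}\subset\mathcal A^{\nu+1}$. Therefore
$$\mathcal G[Z]=G(Z,DZ)+E[Z],\tag{8}$$
where $E$ is affine in $(Z,DZ,D^2Z)$ with coefficients in $S^{\nu+1}$.

**Lemma 3.3.** *For every integer $N\ge1$, there is $Z\in\mathcal A^{\nu+1}$ with $Z-U-rV\in S^2$ and $\Omega[Z]\in S^N$.*

*Proof.* For any $Z$ with $Z-U-rV\in S^2$, formula (8) and Taylor's formula give
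$$\mathcal G[Z]-G[U]-r\,dG[U]V\in S^2.\tag{9}$$
Hence $\Omega[Z]-\mathcal T[U]V\in S^1$. Since $\mathcal T[U]V=0$, the choice $Z=U+rV$ settles $N=1$.

Given $Z$ for some $N$, we have $\Omega[Z]\in S^N\cap\mathcal A^\nu$. Therefore
$$W=-\int_0^r\mathcal R\,\Omega[Z]\ \in\ S^{N+1}\cap\mathcal A^{\nu+1}.$$
By (8) and $Z-U\in S^1$, the difference $\Delta=\mathcal G[Z+W]-\mathcal G[Z]$ satisfies $\Delta-dG[U]W\in S^{N+2}$. Moreover,
$$\begin{aligned}\Omega_i[Z+W]-\Omega_i[Z]={}&\langle\partial_r\Delta_i,\partial(Z_i+W_i)\rangle-\langle\partial\mathcal G_i[Z],\partial_rW_i\rangle\\&+\langle\partial_r\mathcal G_i[Z],\partial W_i\rangle-\langle\partial\Delta_i,\partial_r(Z_i+W_i)\rangle .\end{aligned}$$
The second line belongs to $S^{N+1}$. Modulo $S^{N+1}$, the first line equals $\mathcal T_i[U]\partial_rW=-\Omega_i[Z]$. Thus $Z+W$ settles $N+1$. ∎

**Theorem 3.1.** *Suppose that $\Psi$ is not bilinear and that $\operatorname{rank}K\ge2$ at some point. For every integer $\nu\ge2$, there are an admissible pair $(f,g)$ of class $C^\nu$, a nonconstant smooth periodic curve $\hat z$ that does not pass through $z^*$, and a solution of (2) such that*
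$$\lim_{t\to\infty}\|z(t)-\hat z(t^{1-q})\|=0 .$$
*In particular, $\liminf_{t\to\infty}\big(\mathcal L(x(t),y^*)-\mathcal L(x^*,y(t))\big)>0$.*

*Proof.* Take $Z$ from Lemma 3.3 with $N=\nu(k+1)$. We construct $f$. The construction of $g$ is the same, with index $2$ and with $e^\perp$ in place of $e$.

**Step 1: a potential on the annulus.** By Lemma 3.2(a), the function
$$\phi_0=\tfrac12\|U_1(0)\|^2+\int_0^\theta\langle G_1[U],\partial U_1\rangle+\int_0^r\langle\mathcal G_1,\partial_rZ_1\rangle$$
is periodic in $\theta$. It belongs to $\mathcal A^{\nu+1}$, and
$$\partial_r\phi_0=\langle\mathcal G_1,\partial_rZ_1\rangle,\qquad \partial\phi_0=\langle\mathcal G_1,\partial Z_1\rangle-\Lambda,\qquad \Lambda:=\int_0^r\Omega_1\in S^{N+1}.$$
To remove the error $\Lambda$ on the spiral, put $\lambda(r)=\Lambda(r^{-k},r)$ and
$$\chi(\theta,r)=\lambda(r)\sin(\theta-r^{-k})-k\int_0^r\lambda(\tau)\tau^{-k-1}\,d\tau .$$
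On the spiral, $\partial\chi=\Lambda$ and $\partial_r\chi=0$. We have $\chi\to0$ as $r\to0$, and its derivatives of order $j\ge1$ are $O(r^{N+1-j(k+1)})$. Hence $\chi$ is $C^\nu$ up to $r=0$, and its first derivatives are $O(r^2)$.

For small $\rho$, the loop $U_1$ is an embedding and $V_1$ is transversal to it. After decreasing $r_0$, the map $Z_1$ is therefore a $C^\nu$ diffeomorphism of $\mathbb T\times[0,r_0]$ onto a one-sided neighbourhood of $\Gamma=U_1(\mathbb T)$. Define $\phi=(\phi_0+\chi)\circ Z_1^{-1}$ there. Then
$$\nabla\phi(Z_1)=\mathcal G_1\quad\text{on the spiral},\tag{10}$$
and $\nabla\phi(Z_1)=\mathcal G_1+O(r^2)$ on the whole annulus. By (9), with $H=\nabla^2\phi(U_1)$,
$$\nabla\phi(U_1)=G_1[U],\qquad H\,\partial U_1=\partial G_1[U],\qquad HV_1=dG_1[U]V .$$
As $\rho\to0$, Lemma 3.2(c) and (5) show that $G_1[U]\to e$ in every $C^j$ and $dG_1[U]V\to e$ in $C^2$. Consequently $H\to\mathrm{Id}$ in $C^2(\mathbb T)$.

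**Step 2: a strongly convex extension to the plane.** Extend $\phi$ across $\Gamma$ as a $C^\nu$ function, and put $w(\xi)=\phi(\xi)-\frac12\|\xi\|^2$. Use the coordinates $\xi=U_1(\theta)+\tau e(\theta)$ with $|\tau|\le\frac12$. They converge smoothly to polar coordinates as $\rho\to0$.

Let $w_2$ be the second-order Taylor polynomial of $w$ in $\tau$. Its coefficients are
$$\int_0^\theta\langle G_1[U]-U_1,\partial U_1\rangle,\qquad \langle G_1[U]-U_1,e\rangle,\qquad \tfrac12\langle(H-\mathrm{Id})e,e\rangle .$$
They are smooth and tend to zero in $C^2(\mathbb T)$ as $\rho\to0$.

Fix a smooth cutoff $\omega$ that equals $1$ near $0$ and is supported in $(-\frac12,\frac12)$. Set
$$\tilde\phi(\xi)=\tfrac12\|\xi\|^2+\omega(\tau)\,w_2+\omega(\tau/\delta)(w-w_2).$$
Choose $\rho$ so small that the Hessian of the second term has norm at most $1/4$. The function $w-w_2$ vanishes on $\Gamma$ together with its derivatives up to order two. So the third term tends to zero in $C^2$ as $\delta\to0$.

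For small $\delta$, we obtain $\tilde\phi\in C^\nu(\mathbb R^2)$ with $\frac12\mathrm{Id}\preceq\nabla^2\tilde\phi\preceq\frac32\mathrm{Id}$ and $\tilde\phi=\phi$ near $\Gamma$.

**Step 3: extension to $\mathbb R^n$.** Write $x=\bar x+\rho^3A_1\xi+x_\perp$ with $x_\perp\in\ker A_1^\top$. Since $\mathcal P[Z]\in\mathcal A^{\nu+1}$, there is a compactly supported $C^\nu$ map $b:\mathbb R^2\to\ker A_1^\top$ such that, for small $r$, $b(Z_1)$ is the orthogonal projection of $\mathcal P_1[Z]+\mathcal B_1(\bar z,0)$ onto $\ker A_1^\top$. Define
$$f(x)=\rho^4\tilde\phi(\xi)-\langle\mathcal B_1(\bar z,0),x\rangle+\omega(\|x_\perp\|/\delta_1)\langle b(\xi),x_\perp\rangle+\tfrac M2\|x_\perp\|^2 .$$
For small $\delta_1$, the $\xi\xi$ block of its Hessian is at least $\frac14\rho^4\,\mathrm{Id}$. The Hessian of the first three terms is bounded independently of $M$. Hence, for large $M$, the function $f$ is strongly convex with bounded Hessian.

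By (10) and the choice of $b$, we have $\nabla f=\mathcal P_1[Z]$ on a tail of the spiral.

**Step 4: the trajectory.** With these $f$ and $g$, the restriction of $\bar z+\rho^3AZ$ to the spiral solves (3) for large $s$. It extends to a solution of (2) on $[t_0,\infty)$. Its distance from $\bar z+\rho^3AU(s/\rho^2)$ tends to zero, and this periodic curve is the required $\hat z$.

If $z^*=\bar z+\rho^3AU(\theta)$ for some $\theta$, the equation $\nabla f(x^*)+\mathcal B_1(z^*,0)=0$ would give $G_1[U](\theta)=G_1(U(\theta),0)$. As $\rho\to0$, the left side tends uniformly to $e$ and the right side to $0$. So this is impossible for small $\rho$. ∎

## 4 Convergence of a trajectory to a non-saddle point

We now let $n=m=1$, and letter subscripts denote partial derivatives. The construction uses a fast oscillation of the extrapolated points
$$u=x+x',\qquad v=y+y'.$$

**Lemma 4.1.** *If $\Psi$ is not bilinear, there is a point $\bar z$ at which $K$, $K_x$ and $K_y$ are all nonzero.*

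*Proof.* Suppose that $K_xK_y\equiv0$. On the open set $\{K_x\ne0\}$, we have $K_y=0$ and hence $K_{xy}=0$. So $K_x$ is constant along vertical segments in this set, and by continuity the set is a union of whole vertical lines. Likewise $\{K_y\ne0\}$ is a union of horizontal lines. The two sets are disjoint, so one of them is empty.

If $K_y\equiv0$, then $0\le\Psi_{xx}(x,y)=\Psi_{xx}(x,0)+yK_x(x)$ for all $y$, which forces $K_x\equiv0$. The other case is symmetric. Thus $K$ is constant, a contradiction.

The open set $\{K_xK_y\ne0\}$ is therefore nonempty, and $K$ cannot vanish identically on it. ∎

Fix such a point. After replacing $y$ by $-y$ if necessary, $K(\bar z)>0$. For a parameter $\lambda=(x,y,u_0,v_0)$ near $\bar\lambda=(\bar z,\bar z)$, define
$$H(u,v)=\int_{u_0}^u\big(\Psi_y(\tau,y)-\Psi_y(u_0,y)\big)d\tau+\int_{v_0}^v\big(\Psi_x(x,\tau)-\Psi_x(x,v_0)\big)d\tau .$$
This function has a nondegenerate minimum at $(u_0,v_0)$, so the nearby orbits of the vector field $(-H_v,H_u)$ are closed.

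We label these orbits by the area $I$ that they enclose. Let $T$ be the period, let $\operatorname{Av}$ be the time average over an orbit, and let $\operatorname{Cov}(a,b)=\operatorname{Av}(ab)-\operatorname{Av}a\operatorname{Av}b$. Below, "smooth" means smooth in $(I,\lambda)$ up to $I=0$.

**Lemma 4.2.** *There are smooth functions $h_1,h_2,h_3$, all nonzero at $(0,\bar\lambda)$, such that*
$$\operatorname{Av}u=u_0+Ih_1,\qquad \operatorname{Av}v=v_0+Ih_2,\qquad T\operatorname{Cov}(u,v)=I^2h_3 .$$
*For any $C^\infty$ functions $\varphi_1(u,\lambda)$ and $\varphi_2(v,\lambda)$, the function $I^{-2}\,T\operatorname{Cov}(\varphi_1,\varphi_2)$ is smooth.*

*Proof.* The one-dimensional Morse lemma gives coordinates, depending smoothly on $\lambda$, in which $H=(\xi^2+\eta^2)/2$ and
$$u-u_0=a_1\xi+a_2\xi^2+O(\xi^3),\qquad v-v_0=b_1\eta+b_2\eta^2+O(\eta^3).$$
At $\bar\lambda$, we have $a_1=b_1=K^{-1/2}$, $a_2=-K_x/(6K^2)\neq0$ and $b_2=-K_y/(6K^2)\neq0$.

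On the circle $\xi^2+\eta^2=R^2$, the time element is $u_\xi v_\eta$ times the angle element. The angular integral of a smooth function is smooth and even in $R$. By Whitney's theorem [12], such a function is smooth in $R^2$, jointly with the parameters. Since $I=\pi a_1b_1R^2+O(R^4)$, the period and all averages are smooth in $(I,\lambda)$.

Only monomials that are even in both $\xi$ and $\eta$ contribute to these integrals. Subtract constants so that $\varphi_1=0$ at $\xi=0$ and $\varphi_2=0$ at $\eta=0$. Then $\operatorname{Av}\varphi_i=O(R^2)$ and $\operatorname{Av}(\varphi_1\varphi_2)=O(R^4)$, which proves the last assertion.

Finally, $(u-u_0)u_\xi=a_1^2\xi+3a_1a_2\xi^2+O(\xi^3)$, and similarly for $v$. The angular means of $\xi^2$ and $\xi^2\eta^2$ are $R^2/2$ and $R^4/8$. Hence
$$\operatorname{Av}u-u_0=\tfrac32a_2R^2+O(R^4),\qquad \operatorname{Av}v-v_0=\tfrac32b_2R^2+O(R^4),$$
$$\operatorname{Cov}(u,v)=\big(\tfrac98-\tfrac94\big)a_2b_2R^4+O(R^6).$$
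All three leading coefficients are nonzero. ∎

**Theorem 4.1.** *Suppose that $n=m=1$ and that $\Psi$ is not bilinear. There are strongly convex quadratic functions $f,g$ and a solution of (2) such that*
$$\lim_{t\to\infty}z(t)=\bar z\ne z^*,\qquad \|\dot z(t)\|=O(t^{-q}).$$

*Proof.* Let $f$ and $g$ be quadratic, with second derivatives $L_1,L_2>0$ to be chosen. Define $(u_0,v_0)$ locally as a function of $(x,y,\epsilon)$ by
$$\Psi_x(x,v_0)=-f_x(x)-\epsilon x,\qquad \Psi_y(u_0,y)=g_y(y)+\epsilon y.\tag{11}$$
The linear terms of $f$ and $g$ let us prescribe its value at $(\bar x,\bar y,0)$ to be any point near $\bar z$. System (3) becomes
$$\begin{aligned}x'&=u-x,& u'&=-\kappa(u-x)-\mu^{-1}H_v,\\ y'&=v-y,& v'&=-\kappa(v-y)+\mu^{-1}H_u .\end{aligned}\tag{12}$$

**Step 1: the averaged field.** Let $\vartheta\in\mathbb R/\mathbb Z$ be the fraction of a period elapsed since the orbit of $(-H_v,H_u)$ crossed $\{v=v_0,\ u>u_0\}$. Then $du\,dv=dI\,d\vartheta$. Put $\zeta=(x,y,I)$.

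The terms of (12) that contain $\mu^{-1}$ do not change $\zeta$. Also $\mu,\epsilon,\epsilon'\to0$ and $\kappa\to\kappa_0$. Hence, as $s\to\infty$,
$$\zeta'=\mathcal V(\zeta,\vartheta)+o(1),\qquad \mu\vartheta'=1/T(\zeta)+o(1),\tag{13}$$
uniformly on compact subsets of the coordinate domain, where $I>0$. Here $T$ and $\mathcal V$ are computed at $\epsilon=0$, and $\mathcal V$ is the $\zeta$-part of the field
$$\big(u-x,\ v-y,\ -\kappa_0(u-x),\ -\kappa_0(v-y)\big)$$
on $(x,y,u,v)$-space. This field has divergence $-2-2\kappa_0$, and the change of coordinates preserves volume. Averaging in $\vartheta$ gives
$$\operatorname{div}\operatorname{Av}\mathcal V=-2-2\kappa_0.\tag{14}$$

Regard $I$ as a function of $(H,x,y)$. By the coarea formula, its partial derivatives are $T$, $-T\operatorname{Av}H_x$ and $-T\operatorname{Av}H_y$. Here, in view of (11),
$$H_x=\int_{v_0}^v(L_1+\Psi_{xx}(x,\tau))\,d\tau,\qquad H_y=\int_{u_0}^u(-L_2+\Psi_{yy}(\tau,y))\,d\tau .$$
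The third component of $\mathcal V$ is therefore
$$T\big[(H_x-\operatorname{Av}H_x-\kappa_0H_u)(u-x)+(H_y-\operatorname{Av}H_y-\kappa_0H_v)(v-y)\big].$$
We have $T\operatorname{Av}(H_u(u-x))=\oint(u-x)\,dv=I$, and likewise $T\operatorname{Av}(H_v(v-y))=I$. Lemma 4.2 now yields
$$\operatorname{Av}\mathcal V=\Big(u_0+Ih_1-x,\ \ v_0+Ih_2-y,\ \ -2\kappa_0I+I^2\big((L_1-L_2)h_3+h_4\big)\Big),$$
where $h_4(I,\lambda)$ is smooth. The functions $h_1,\dots,h_4$ depend only on $\Psi$.

**Step 2: a hyperbolic equilibrium.** Let $I_0>0$ be small. By the implicit function theorem, there is $(u_0,v_0)=\bar z+O(I_0)$ for which the first two components of $\operatorname{Av}\mathcal V$ vanish at $\zeta_0=(\bar x,\bar y,I_0)$. Choose $f_x(\bar x)$ and $g_y(\bar y)$ accordingly, and set
$$L_1-L_2=\frac{2\kappa_0/I_0-h_4}{h_3},\qquad \min\{L_1,L_2\}=\frac1{I_0}.$$
Then $\operatorname{Av}\mathcal V(\zeta_0)=0$, and both $L_i$ are of exact order $1/I_0$. Since $h_1\ne0$, we have $u_0\ne\bar x$. Thus
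$$\mathcal L_y(\bar z)=\Psi_y(\bar x,\bar y)-\Psi_y(u_0,\bar y)\ne0,$$
and so $\bar z\ne z^*$.

By (11), $\partial_yu_0=L_2/K(\bar z)+O(1)$, $\partial_xv_0=-L_1/K(\bar z)+O(1)$ and $\partial_xu_0=\partial_yv_0=0$. As $I_0\to0$, the Jacobian of $\operatorname{Av}\mathcal V$ at $\zeta_0$ therefore has the form
$$\begin{pmatrix}O(1)&L_2/K(\bar z)+O(1)&O(1)\\-L_1/K(\bar z)+O(1)&O(1)&O(1)\\O(1)&O(1)&2\kappa_0+O(I_0)\end{pmatrix}.$$
Its determinant is $2\kappa_0L_1L_2/K(\bar z)^2+O(1/I_0)$. Fix $I_0$ so small that this is positive.

The matrix then has a positive eigenvalue $\lambda_+$. The other two eigenvalues have positive product and, by (14), negative sum. Hence both have negative real part.

**Step 3: a solution that converges to the equilibrium.** Set
$$\Phi(\zeta,\vartheta)=T\int_0^\vartheta(\mathcal V-\operatorname{Av}\mathcal V),\qquad \tilde\zeta=\zeta-\mu\Phi(\zeta,\vartheta).$$
The function $\Phi$ is periodic in $\vartheta$. Since $\mu,\mu'\to0$, (13) gives $\tilde\zeta'=\operatorname{Av}\mathcal V(\tilde\zeta)+o(1)$, uniformly near $\zeta_0$.

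In suitable linear coordinates $w=(w_-,w_+)\in\mathbb R^2\times\mathbb R$ for $\tilde\zeta-\zeta_0$, this reads
$$w_-'=M_-w_-+E_-,\qquad w_+'=\lambda_+w_++E_+,\qquad \|E\|\le C\|w\|^2+o(1),$$
where $M_-+M_-^\top$ is negative definite.

Take $\delta$ small and then $s_1$ large. For $s\ge s_1$, a solution can leave the cylinder $\{\|w_-\|\le\delta,\ |w_+|\le\delta\}$ only through one of its two ends, and it crosses that end transversally.

Consider the solutions that start at time $s_1$ with $\vartheta=0$, $w_-=0$ and $w_+\in[-\delta,\delta]$. The initial values that lead to the two ends form disjoint, nonempty, relatively open subsets of $[-\delta,\delta]$. By connectedness, some solution stays in the cylinder forever.

For this solution, apply variation of constants forward in time to $w_-$ and backward in time to $w_+$. This gives
$$\limsup_{s\to\infty}\|w\|\le C_1\Big(\limsup_{s\to\infty}\|w\|\Big)^2,$$
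with $C_1$ independent of $\delta$. Hence $w\to0$ if $\delta$ is small, and so $z\to\bar z$. Since $z'=(u-x,v-y)$ is bounded, $\|\dot z(t)\|=O(t^{-q})$. ∎

Returning to general dimensions, Proposition 2.1 and Theorems 3.1 and 4.1 give the characterization announced in the introduction.

**Corollary 4.1.** *Assume (H1) and (H2). Suppose that $n=m=1$, or that $\operatorname{rank}K\ge2$ at some point. The following are equivalent:*

*(i) $\Psi$ is bilinear.*

*(ii) For every admissible pair, every solution of (2) converges to $z^*$.*

*(iii) For every admissible pair, the primal-dual gap has lower limit zero along every solution of (2).*

*Remark 4.1.* A small nonlinearity does not restore convergence. If $\operatorname{rank}K_0\ge2$ and $\Psi$ is not bilinear, then Theorem 3.1 applies to $\langle K_0x,y\rangle+\eta\Psi$ for every small $\eta>0$, with no rank condition on $\Psi$. Thus, for $n,m\ge2$, every non-bilinear $\Psi$ satisfying (H1) can be used to perturb some problem of the type studied in [2] so that convergence fails.

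*Remark 4.2.* Theorems 3.1 and 4.1 use only (3) and (4). They therefore also apply to the system of [3], written for a general coupling, which has damping $\alpha/t$, extrapolation $\delta_0t$, $\beta=1$ and $c=0$. In that case $s=\delta_0^{-1}\log t$, $\mu=(\delta_0t)^{-2}$ and $\kappa=\delta_0(\alpha-1)-1$, so (4) holds whenever $\delta_0(\alpha-1)>1$. In the conclusions, $t^{1-q}$ becomes $\log t$ and $t^{-q}$ becomes $t^{-1}$.

## 5 An explicit example

Theorems 3.1 and 4.1 each provide one trajectory and do not assert that it is stable. The next example shows that failure can also occur on an open set of initial data. It is a smooth version of Peano's example of unequal mixed partial derivatives.

**Example 5.1.** Let $n=m=1$ and
$$\mathcal L(x,y)=\frac{x^2-y^2}2+\eta\Psi_0(x,y),\qquad \Psi_0(x,y)=\frac{xy\,(x^2-y^2)}{1+x^2+y^2}.$$
The Hessian of $\Psi_0$ is bounded. For small $\eta>0$, the function $\mathcal L$ is therefore strongly convex-concave, with saddle point $0$. We show that, under (H2), a nonempty open set of initial data produces unbounded trajectories.

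With $u=x+x'$ and $v=y+y'$, system (3) gives
$$\begin{aligned}\mu u'&=-\mu\kappa(u-x)-(1+\epsilon)x-\eta\,\partial_x\Psi_0(x,v),\\ \mu v'&=-\mu\kappa(v-y)-(1+\epsilon)y+\eta\,\partial_y\Psi_0(u,y).\end{aligned}$$
Here $\partial_x\Psi_0(0,v)=-v^3/(1+v^2)$ and $\partial_y\Psi_0(u,0)=u^3/(1+u^2)$. Consider the open set
$$\mathcal O=\{u>3,\ v>3,\ u<2v,\ v<2u,\ |x|<\delta u,\ |y|<\delta v\}.$$
Since $\nabla\Psi_0$ is Lipschitz and $\mu\to0$, we can fix a small $\delta\in(0,1)$ and a large $s_1$ such that, on $\overline{\mathcal O}$ and for $s\ge s_1$,
$$|\mu u'-\eta v|\le\tfrac14\eta v,\qquad |\mu v'-\eta u|\le\tfrac14\eta u .$$
After increasing $s_1$, the vector field points into $\mathcal O$ on every face:

- At $u=3$, we have $u'>0$.
- At $u=2v$, we have $\mu(u-2v)'\le(\frac54-3)\eta v<0$.
- At $|x|=\delta u$, we have $|x'|\le2u<\frac{3\delta\eta}{8\mu}u\le\delta u'$.

The remaining faces are symmetric, so $\mathcal O$ is forward invariant. In $\mathcal O$,
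$$(u+v)'\ge\frac{3\eta}{4\mu}(u+v),\qquad (x+y)'\ge(1-\delta)(u+v).$$
Every solution that lies in $\mathcal O$ at time $s_1$ thus satisfies $x(t)+y(t)\to+\infty$. More precisely, for some $C>0$ and all large $t$,
$$t^q\big(\dot x(t)+\dot y(t)\big)\ge C\exp\Big(\frac{3\eta}{4(\alpha-1)}\int_{t_0}^t\tau^q\beta(\tau)\,d\tau\Big).$$
The data of these solutions at time $t_0$ form a nonempty open set, because the flow is a homeomorphism.

## 6 Conclusion

For scalar variables, and for couplings whose mixed Hessian has rank at least two somewhere, we have shown that system (2) solves all admissible strongly convex-concave problems exactly when the coupling is bilinear. The conclusion does not depend on the damping, the Tikhonov regularization or the time scaling allowed by (H2). A general convergence theory for nonlinear couplings therefore requires a change of the system, such as those made in [5, 6, 7].

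Two questions remain open. We have not decided the case $n+m\ge3$ with $\operatorname{rank}K\le1$ everywhere. We also do not know whether every non-bilinear coupling can be made to fail on an open set of initial data, as in Example 5.1.
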